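# High-SNR Performance Limits of Co-Support Recovery over All Analysis Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A co-sparse signal is orthogonal to many rows of a $p\times d$ analysis dictionary, and analysis pursuit tries to identify these rows from a noisy observation. Peleg and Elad gave a success guarantee for pursuit by thresholding. We ask how far any such guarantee can be improved when both the dictionary and the algorithm may be chosen freely. We keep their model, a standard Gaussian signal in an $r$-dimensional analysis subspace with white Gaussian noise of level $\sigma$, and measure the failure probability on the worst co-support. Let $\rho=p/d$ and $\Gamma=r\sqrt{\rho\min\{r,\rho\}}$. For every full-rank dictionary with non-parallel rows, every algorithm fails with probability at least of order $\sigma\Gamma$ as $\sigma\to0$, up to a power of $\log(2\rho)$ when $r<\rho$. For $p\le d(d+1)/2$, thresholding with an explicit dictionary fails with probability at most $7\sigma\Gamma\sqrt{\log 2p}$. For $r\ge\rho$ we also prove a converse at every noise level, which places the largest tolerable noise at $d/(rp)$, up to a factor of order $\sqrt{\log 2p}$.

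## I. Introduction

Many signal models describe the data by a union of low-dimensional subspaces. In the synthesis model each subspace is spanned by a few atoms. In the analysis model [2] it is orthogonal to a set of rows of a dictionary $\Omega\in\mathbb R^{p\times d}$, called the co-support. A redundant dictionary offers more subspaces, and these are harder to tell apart in noise.

Peleg and Elad [1] studied this difficulty for thresholding, the simplest analysis pursuit. Their guarantee improves with the co-sparsity, and with the constant in what they call the Restricted Orthogonal Projection Property (ROPP). They concluded that linear dependencies between the rows are desirable, and asked about other pursuit algorithms and better dictionaries.

Our goal is to bound what both kinds of improvement can achieve together. Let $r$ be the dimension of the signal subspace, and put

$$\rho=\frac pd,\qquad \Gamma=r\sqrt{\rho\min\{r,\rho\}}=\begin{cases}r^{3/2}\rho^{1/2},&r\le\rho,\\ r\rho,&r\ge\rho.\end{cases}$$

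Consider the Gaussian model of [1] and the probability of failing on the worst co-support. We show that for $d\le p\le d(d+1)/2$ its smallest possible slope at $\sigma=0$, over all algorithms and all full-rank dictionaries with non-parallel rows, is $\Gamma$ up to logarithmic factors. Thresholding with a block dictionary of pairwise differences attains this order.

The main contribution is the lower bound. It makes no assumption on coherence, frame bounds, general position or the ROPP. It rests on a structural fact: redundancy alone forces a family of signal subspaces in which a typical member has many neighbors that it can be confused with.

Section II sets up the model. Section III defines the performance measure and proves the guarantee for thresholding. Section IV proves the lower bound and compares it with [1]. Section V discusses earlier work, and Section VI lists what remains open.

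## II. The Analysis Model and its Dependencies

### A. Signals and Co-Supports

Throughout, a *dictionary* is a real $p\times d$ matrix of rank $d$ whose rows $w_j^T$, the atoms, have unit norm and are pairwise non-parallel. Repeating an atom would increase $p$ without changing the model.

Fix $1\le r\le d-1$. A *signal subspace* $V$ is the null space of $d-r$ independent atoms. Its co-support is the set of all atoms orthogonal to it, so recovering the co-support is the same as recovering $V$. We observe

$$y=x+e,\qquad x\sim N(0,\Pi_V),\qquad e\sim N(0,\sigma^2I),$$

where $\Pi_V$ is the orthogonal projection onto $V$, and $x,e$ are independent. This is the model of [1, Theorem 2], with $\sigma$ standing for the ratio $\sigma/\sigma_u$ there.

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### B. Linear Dependencies and Minors

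A *configuration* is a finite set of nonzero, pairwise non-parallel real vectors, called *points*. A *flat* is a subspace spanned by points, its *rank* is its dimension, and a *line* is a flat of rank two.

A *minor* is obtained by passing to the quotient by a flat and keeping any set of nonzero, pairwise non-parallel images. A minor of a minor is a minor. *Contracting* a point means passing to the quotient by its span and keeping one image in each direction.

Minors describe families of signal subspaces. Let $X$ be a minor of $\Omega$ of rank $n\ge r$, taken modulo a flat $G$. Enlarge $G$ by atoms, without changing the linear relations in $X$, until $X$ spans $\mathbb R^d/G$. The points of $X$ are then linear functionals on the $n$-dimensional space $G^\perp$. The null spaces in $G^\perp$ of the flats of $X$ of rank $n-r$ are distinct signal subspaces. We use this correspondence without further comment, and we assume nothing about the Euclidean angles that it produces.

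Let $N(s)$ be the largest number of points in a minor of $\Omega$ of rank at most $s$. For $s\le d$ the maximum is attained in rank exactly $s$, because we can shrink $G$ if necessary and then add points.

Kroeker and Lund [7, Theorem 1.3] proved that a configuration of $M$ points and rank $n\ge3$ has a point whose contraction leaves at least $M+1-2M/n$ points. Iterating gives

$$N(s)\ge\tfrac12(s/n)^2N(n),\qquad 2\le s\le n. \tag{1}$$

Two distinct points are *partners* if their line contains a third point. On each such line we fix an idempotent Latin square, as in [11]; these exist in every order at least three. This assigns to each ordered pair of partners $(a,b)$ a third point $t(a,b)$ of their line, so that any two entries of $(a,b,t(a,b))$ determine the remaining one.

## III. Analysis Pursuit and Thresholding

### A. Measuring the Performance of Pursuit

A pursuit algorithm is any estimator $\hat V(y)$, possibly randomized, that knows $\Omega$, $r$ and $\sigma$. The guarantee in [1] applies to each co-support separately, and accordingly we define

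$$\varepsilon(\sigma)=\inf_{\hat V}\max_V\Pr\nolimits_V\{\hat V\ne V\},\qquad K(\Omega,r)=\liminf_{\sigma\to0}\frac{\varepsilon(\sigma)}\sigma .$$

If some algorithm is guaranteed to fail with probability at most $A\sigma$ on every co-support, then $A\ge K(\Omega,r)$.

### B. Thresholding with a Block Dictionary

Thresholding scans the atoms in increasing order of $|w_j^Ty|$ until they have rank $d-r$, and returns their null space.

Call $U$ a *facet* of $V$ if $U=V\cap w_j^\perp$ for an atom outside the co-support. Let $\alpha_U$ be the smallest value of $\|\Pi_Vw_j\|$ among the atoms that cut out $U$.

**Lemma 1.** *Thresholding fails on $V$ with probability at most $\frac4{\sqrt\pi}\,\sigma\sqrt{\log2p}\,\sum_U\alpha_U^{-1}$, where the sum runs over the facets of $V$.*

*Proof.* The algorithm succeeds if $|w_j^Tx|>2\|\Omega e\|_\infty$ for all atoms outside the co-support. Atoms that cut out the same facet are proportional on $V$. It therefore suffices to check one atom per facet, and for that atom $w_j^Tx\sim N(0,\alpha_U^2)$. Given $e$, it violates the condition with probability at most $2\sqrt{2/\pi}\,\|\Omega e\|_\infty/\alpha_U$. Sum over $U$ and use $\mathrm E\|\Omega e\|_\infty\le\sigma\sqrt{2\log2p}$. ∎

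**Theorem 1.** *For $d\le p\le d(d+1)/2$ there is a $p\times d$ dictionary on which thresholding fails with probability at most $7\sigma\Gamma\sqrt{\log2p}$, for every $r$, every $\sigma>0$ and every signal subspace of dimension $r$.*

The dictionary splits the signal into blocks of size about $2\rho$ and takes all pairwise differences inside each block. The two forms of $\Gamma$ reflect whether the $r$ degrees of freedom fit in one block.

*Proof.* Let $k=\lceil2\rho-1\rceil\le d$. Split $\mathbb R^d$ into orthogonal blocks with dimensions between $k$ and $2k-1$. Identify a block of dimension $n-1$ with the zero-sum vectors in $\mathbb R^n$, so that $2\rho\le n\le4\rho$. Take as atoms the normalized differences of all pairs of standard basis vectors. The block has $n(n-1)/2\ge\rho(n-1)$ atoms, so there are at least $p$ in total.

A signal subspace is the direct sum of its parts in the blocks. A part of dimension $j\ge1$ consists of the zero-sum vectors that are constant on each cell of a partition, with cell sizes $n_0,\dots,n_j$. An atom joining cells $a$ and $b$ satisfies

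$$\|\Pi_Vw\|^2=\tfrac12\Big(\frac1{n_a}+\frac1{n_b}\Big)\ge\frac2{n_a+n_b}.$$

All atoms joining these two cells cut out the same facet. By Cauchy–Schwarz, the block contributes to $\sum_U\alpha_U^{-1}$ at most

$$\sum_{a<b}\sqrt{\frac{n_a+n_b}2}\le\sqrt{\frac{j(j+1)}2\cdot\frac{jn}2}\le j\sqrt{\frac{jn}2}.$$

The dimensions $j$ sum to $r$, and each is at most $\min\{r,4\rho\}$. Hence $\sum_U\alpha_U^{-1}\le\sqrt8\,\Gamma$.

Finally, delete atoms, keeping rank $d$, until $p$ remain. This creates no signal subspace or facet and decreases no $\alpha_U$. Lemma 1 completes the proof. ∎

## IV. Theoretical Study of Arbitrary Dictionaries

### A. The Lower Bound

**Theorem 2.** *Let $\Omega$ be any $p\times d$ dictionary of rank $d$ with pairwise non-parallel rows, and let $1\le r\le d-1$. Then*

$$K(\Omega,r)\ge\begin{cases}c\,\Gamma,&r\ge\rho,\\ c\,\Gamma/\log^{35}(2\rho),&r<\rho.\end{cases}\tag{2}$$

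*Moreover, for every $\sigma>0$,*

$$1-\varepsilon(\sigma)\le\frac{C\sqrt{1+\sigma^2}}{\sigma\,r\min\{r,\rho\}}.\tag{3}$$

Theorems 1 and 2 determine $\inf_\Omega K(\Omega,r)$ up to logarithms for $p\le d(d+1)/2$. We have not optimized the exponent 35.

The proof has two levels. Sections IV-B and IV-C find about $r\min\{r,\rho\}$ signal subspaces inside one space of dimension $r+1$, which settles (3) and the case $r\ge\rho$. For $r<\rho$ a further factor $\sqrt{\rho/r}$ is needed. Sections IV-D and IV-E obtain it from additional facets and from small angles between neighboring subspaces.

### B. Confusable Subspaces

Two signal subspaces are *adjacent* if their intersection has dimension $r-1$. We write $\theta(V,V')$ for their one nonzero principal angle.

**Lemma 2.** *Let $\mu$ be a probability distribution on signal subspaces. For each $V$, let $\mathcal N(V)$ be a set of subspaces $V'$ adjacent to $V$, with $\mu(V')\ge\mu(V)/4$ and with distinct intersections $V\cap V'$. Then*

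$$K(\Omega,r)\ge c\sum_V\mu(V)\sum_{V'\in\mathcal N(V)}\frac1{\sin\theta(V,V')}.$$

*Proof.* The error $\varepsilon(\sigma)$ is at least the average error of the maximum a posteriori rule for $\mu$.

Fix $V$ with $\mu(V)>0$, and $V'\in\mathcal N(V)$ at angle $\theta$. Let $\nu,\nu'$ be unit normals to $V,V'$ inside $V+V'$. Choose their signs so that $\nu'=\nu\cos\theta+\xi\sin\theta$, where $\xi\in V$ is a unit normal to $V\cap V'$. The log-likelihood ratio of $V'$ to $V$ is

$$\frac{(\nu^Ty)^2-(\nu'^Ty)^2}{2\sigma^2(1+\sigma^2)}.$$

For $\sigma\le1$ it is at least $2>\log4$ on the event

$$\{3\sigma\le\nu^Ty\le4\sigma,\ |\nu'^Ty|\le\sigma\},$$

so on this event the rule does not return $V$. Under $V$, the variables $\nu^Ty\sim N(0,\sigma^2)$ and $\xi^Ty\sim N(0,1+\sigma^2)$ are independent. The event thus has probability $(c_0+o(1))\sigma/\sin\theta$ as $\sigma\to0$, with $c_0>0$ absolute.

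The event also implies $|\xi^Ty|\le5\sigma/\sin\theta$. Different members of $\mathcal N(V)$ have non-parallel vectors $\xi$, so two of the events occur together with probability $O(\sigma^2)$. There are finitely many events, and hence their probabilities add to first order. ∎

**Lemma 3.** *We have $K(\Omega,r)\ge cN(r+1)$ and $1-\varepsilon(\sigma)\le\sqrt{1+\sigma^2}/(\sigma N(r+1))$.*

*Proof.* There are $M=N(r+1)\ge2$ signal subspaces that are hyperplanes in a common space $W$. Give them the uniform prior.

For each intersection $U$ of two of them, order the $m_U$ hyperplanes through $U$ cyclically, and assign to each its successor. The consecutive angles sum to $\pi$, so their reciprocal sines sum to at least $m_U^2/\pi$. Since $\sum_Um_U(m_U-1)=M(M-1)$, Lemma 2 gives the first claim.

The projection of $y$ onto $W$ is a sufficient statistic. Under each hypothesis its density is at most $\sqrt{1+\sigma^2}/\sigma$ times the density of $N(0,(1+\sigma^2)I_W)$. Integrating over the decision regions shows that the $M$ success probabilities sum to at most $\sqrt{1+\sigma^2}/\sigma$. ∎

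### C. Dependencies Forced by Redundancy

We now introduce an auxiliary geometry, unrelated to that of the noise. It uses the radial isotropy theorem [9], [10]. Suppose that $M$ nonzero vectors span an $n$-dimensional space, and that each subspace of dimension $0<j<n$ contains fewer than $Mj/n$ of them. Then, for some inner product, their normalizations $u$ satisfy $\sum uu^T=(M/n)I$.

**Lemma 4.** *Let $S$ be a finite family of nonzero vectors, possibly parallel, spanning $F$. There is a chain $0=F_0\subset\dots\subset F_k=F$ of subspaces spanned by members of $S$, and a unit vector $u(v)$ in a Euclidean space of dimension $\dim F$ for each nonzero $v\in F$, with the following properties. Define the level of $v$ as the least $i$ with $v\in F_i$. Let $D(v)$ be the number of members of $S$ of that level, divided by $\dim(F_i/F_{i-1})$. Then:*

1. *$D$ is non-increasing in the level, and $1\le D\le|S|$.*
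2. *Vectors of different levels have orthogonal images under $u$. The images of the nonzero vectors of any subspace $W$ lie in a subspace of dimension $\dim W$.*
3. *$\sum_{a\in S}u(a)u(a)^T/D(a)=I$.*

*Proof.* Among nonzero subspaces with the largest number of members per dimension, let $F_1$ have the least dimension. Radial isotropy applies to its members. Repeat in $F/F_1$ with the remaining members, and so on. Maximality gives the monotonicity of $D$.

For $v$ of level $i$, let $u(v)$ be its normalized image in $F_i/F_{i-1}$, viewed in the orthogonal sum of these quotients. Property 3 holds in each summand. The images of $W$ lie in $\bigoplus_i((W\cap F_i)+F_{i-1})/F_{i-1}$, which has dimension $\dim W$. ∎

Call $v,v'$ *correlated* if $|\langle u(v),u(v')\rangle|\ge1/2$, and *weakly correlated* if this quantity is at least $1/8$. We use four consequences.

- **(F1)** At most $4D(v)$ members of $S$ are correlated with $v$, and at most $64D(v)$ are weakly correlated with it. Indeed, $\sum_{a\in S}\langle u(a),u(v)\rangle^2=D(v)$.
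- **(F2)** For $T\subseteq S$ we have $\sum_{a\in T}1/D(a)\le\operatorname{rank}T$, with equality for $T=S$. This follows from properties 2 and 3 by taking a trace.
- **(F3)** Among three nonzero vectors in a two-dimensional subspace, two are correlated. Among three directions in a plane, two form an angle of at most $60^\circ$.
- **(F4)** If $k$ vectors, repetitions allowed, are correlated with $v$, then at least $k^2/7$ of their $k^2$ ordered pairs are weakly correlated. After sign changes their images have a sum of norm at least $k/2$, so the average inner product is at least $1/4$.

**Lemma 5.** *Let $S$ be a subset of a configuration $X$. If every point of $S$ has at least $\delta$ partners in $S$, then the span of $S$ contains at least $\delta\operatorname{rank}(S)/12$ points of $X$.*

*Proof.* Apply Lemma 4 to $S$. For ordered partners $(a,b)$ in $S$, put $t=t(a,b)$. By (F3), one of $(a,b),(a,t),(b,t)$ is correlated; call it $(v,v')$. These two points have the same level and their span contains $a$, so $D(v)\le D(a)$.

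Each $(v,v')$ arises from at most three pairs $(a,b)$. For fixed $v'$, (F1) bounds by 4 the sum of $1/D(v)$ over the points $v\in S$ correlated with it. By (F2),

$$\delta\operatorname{rank}S\le\sum_{(a,b)}\frac1{D(a)}\le12\,|X\cap\operatorname{span}S|.\qquad∎$$

Given an integer $q$, a *cluster* is a nonempty set of at most $64q$ points, each of which has at least $q/6000$ partners in the set.

**Lemma 6.** *Let $1\le q\le\rho$ and $2\le s\le d$ be integers with $N(s)<qs/100$. Then $\Omega$ has a minor $X$ such that:*

1. *Every flat of rank $j$ contains at most $q\max\{j,s\}$ points.*
2. *For every set $Y$ of at most $qs/100$ points, $X\setminus Y$ contains a cluster.*

*Proof.* Take the least $n\ge s$ for which some minor of rank $n$ has at least $qn$ points. It exists because $n=d$ qualifies, and $n>s$ by assumption. Delete points, keeping the rank, to obtain $X$ with exactly $qn$ points. Minimality gives property 1; a flat of rank below $s$ is first extended to rank $s$.

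By minimality, contracting a point $v$ leaves at most $q(n-1)-1$ points. Writing $m_\ell$ for the number of points on a line $\ell$, we obtain

$$\sum_{\ell\ni v}(m_\ell-2)\ge q\qquad\text{for all }v\in X. \tag{4}$$

Apply Lemma 4 to $X$, and let $F$ be the flat formed by the levels with $D>q$. By property 1 its rank is below $s$, so it contains at most $N(s)\le|X|/100$ points.

Join two points outside $F$ by an edge if they are correlated partners. On a line, the uncorrelated pairs form a triangle-free graph by (F3). Mantel's theorem then gives at least $m_\ell(m_\ell-2)/4$ correlated pairs. If $\ell\not\subseteq F$, all these pairs avoid $F$, because correlated points have the same level. By (4) there are at least $0.99q|X|/4$ edges.

Degrees are at most $4q$ by (F1), so at least $q|X|/5$ edges survive the removal of $Y$. The squared degrees in the remaining graph sum to at least $4q^2|X|/25$. By (F4), there are at least $q^2|X|/44$ walks $v,a,b$ in which $v$ and $b$ are weakly correlated.

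Some $v$ starts $q^2/44$ of these walks. The at most $64q$ points weakly correlated with it therefore span at least $q^2/88$ remaining edges. Repeatedly deleting points of degree below $q/6000$ leaves a cluster. ∎

**Proposition 1.** *For $2\le s\le d$ we have $N(s)\ge cs\min\{s,\rho\}$.*

*Proof.* For $s<128$ use $N(s)\ge s$. Otherwise let $q=\lfloor\min\{\rho,s/128\}\rfloor$. We may assume $N(s)<qs/100$, so Lemma 6 applies.

Choose clusters one at a time, each outside the span of the previous ones, until their union has rank at least $s/2$. This is possible because each intermediate span has at most $N(s)$ points. The final rank is at most $s/2+64q\le s$, and Lemma 5 gives $N(s)\ge cqs$. ∎

### D. The Structure of Highly Redundant Dictionaries

In this subsection $r<\rho$, and

$$s=r+1,\qquad q=\lfloor\rho\rfloor,\qquad L=\log q,\qquad R=\lceil sL^{15}\rceil .$$

We assume that $q$ exceeds a large absolute constant. The next result says that a dictionary without a very dense minor of small rank contains a pattern like that of the difference dictionary. In that pattern many independent points can each be joined to many common centers.

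**Proposition 2.** *Suppose $N(4R)<qs/L^5$. Then some minor of $\Omega$ has a flat $Z_0$ of rank $z\le L^9$ with the following property. For each integer $1\le h\le r$ there are points $b_1,\dots,b_h$, called centers, and points $a_1,\dots,a_n$, jointly independent modulo $Z_0$, and positive integers $g,m$, such that*

$$g\ge ch/L^3,\qquad sL^{11}\le n\le64q,\qquad m\le64q,\qquad nm\ge cq/L^9. \tag{5}$$

*For every $i$, there are $g$ centers that each have at least $m$ partners in $(Z_0+\langle a_i\rangle)\setminus Z_0$.*

*Proof.* Let $X$ be the minor from Lemma 6.

*Step 1: Some cluster $S$ has fewer than $q/L^4$ points in every flat of rank at most $R$.*

Suppose not. Then each cluster $S$ has a subset $B$ of size at least $q/L^4$ in a flat $F$ of rank at most $R$. The bipartite partner graph between $B$ and a copy of $S$ has at least $q|B|/6000$ edges. Repeatedly delete vertices whose degree is below half the initial average on their side. This leaves nonempty sets $B'\subseteq B$ and $A'\subseteq S$, with all degrees at least $cq/L^4$.

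If $A'$ had $s$ points independent modulo $F$, the third points $t(a,b)$ on their edges would all be distinct. That would put $cqs/L^4$ points in rank at most $R+s$, contrary to the hypothesis. So $A'\cup B'$ has rank at most $2R$.

As in Proposition 1, take a union of such sets, each outside the span of the previous ones, until the rank first reaches $s$. The rank is then at most $4R$, and Lemma 5 gives $cqs/L^4$ points in the span. This again contradicts the hypothesis. From now on $S$ is a cluster with the stated property.

*Step 2: Choice of $Z_0$.*

For a flat $Z$, put $a,a'\in S$ in the same *class modulo $Z$* if $Z+\langle a\rangle=Z+\langle a'\rangle$. Let $\kappa_Z(a)$ be the size of the class of $a$. Classes can only merge as $Z$ grows. Choose $Z_0$ to maximize

$$\sum_{a\in S}\log\kappa_Z(a)-qL^{-7}\operatorname{rank}Z,$$

and write $\kappa=\kappa_{Z_0}$. Comparison with $Z=0$ gives $z\le64L^7\log(64q)\le L^9$. If $Z'$ is spanned by $Z_0$ and at most two points, maximality gives

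$$\#\{a\in S:\ \kappa_{Z'}(a)\ge\tfrac32\kappa(a)\}\le5q/L^7. \tag{6}$$

Apply Lemma 4 to the images of $S\setminus Z_0$ modulo $Z_0$. Levels, correlations and $D$ now refer to this family. Of the at least $cq^2$ unordered partner pairs in $S$, discard three kinds:

- Pairs with an endpoint in $Z_0$, or with an endpoint satisfying $D\ge128q/R$. These endpoints lie in a flat of rank at most $z+R/2\le R$, so Step 1 bounds the number of pairs by $Cq^2/L^4$.
- Other pairs that are correlated. By (F1) there are at most $Cq^2/R$.
- Pairs with $\kappa_{Z_0+\langle b\rangle}(a)\ge\frac32\kappa(a)$ in either order. By (6) there are at most $Cq^2/L^7$.

At least $cq^2$ pairs remain. Give each a third point $t$, by applying $t(\cdot,\cdot)$ to it in an arbitrary order. Given $t$ and one endpoint, there are at most two possibilities for the other endpoint.

The endpoints are uncorrelated, hence independent modulo $Z_0$, and so $t\notin Z_0$. By (F3), $t$ is correlated with an endpoint. Call that endpoint the *head* $a$, and the other the *tail* $b$. Dyadic pigeonholing gives a set $\mathcal G$ of at least $cq^2/L^3$ pairs, and numbers $D_0,\kappa_0,\lambda$, such that on $\mathcal G$

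$$D_0\le D(a)<2D_0,\qquad\kappa_0\le\kappa(a)<2\kappa_0,\qquad\lambda\le\kappa(b)<2\lambda.$$

Note that $D_0\le128q/R$.

*Step 3: The classes of the heads are large, namely $\kappa_0\ge cD_0/L^3$.*

Each third point has the level of its head. All third points of $\mathcal G$ thus lie in a flat of rank at most $z+64q/D_0\le128q/D_0$. Since also $s\le128q/D_0$, Lemma 6 bounds their number by $128q^2/D_0$.

Let $Q$ count the ordered pairs $((a,b),(a',b'))\in\mathcal G^2$ that have the same third point and weakly correlated heads. By (F4) and Cauchy–Schwarz,

$$Q\ge\frac{|\mathcal G|^2D_0}{7\cdot128q^2}\ge c|\mathcal G|D_0/L^3.$$

For an upper bound, suppose first that $b,b'$ are in the same class modulo $Z_0$. Since $\langle a,b\rangle=\langle t,b\rangle$ and $\langle a',b'\rangle=\langle t,b'\rangle$, the heads are in the same class modulo $Z_0+\langle b\rangle$. Given $(a,b)$, there are at most $3\kappa_0$ choices of $a'$, and then at most two of $b'$. This case contributes at most $6\kappa_0|\mathcal G|$.

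Now suppose that $b,b'$ are in different classes. By (F1) there are at most $CqD_0$ choices of $(a,a')$. For $Z'=Z_0+\langle a,a'\rangle$ we have

$$Z'+\langle b\rangle=Z'+\langle t\rangle=Z'+\langle b'\rangle,$$

so $\kappa_{Z'}(b)\ge\kappa(b)+\kappa(b')\ge\frac32\kappa(b)$. By (6) there are at most $5q/L^7$ choices of $b$, and then at most two of $b'$. This case contributes at most $Cq^2D_0/L^7\le C|\mathcal G|D_0/L^4$.

Comparing the bounds on $Q$ proves the claim for large $L$.

*Step 4: Choice of the centers and the points $a_i$.*

At least $cq/L^3$ tails belong to at least $cq/L^3$ pairs of $\mathcal G$ each. By Step 1 these tails have rank greater than $R\ge z+r$. Choose $h$ of them, independent modulo $Z_0$, as centers. They are the tails of at least $chq/L^3$ pairs.

Sort these pairs into cells, according to the center and the class of the head. There are at most $64q/\kappa_0$ such classes, and each cell holds fewer than $2\kappa_0$ pairs.

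Call a cell *heavy* if it holds at least $m=\lceil c_1\kappa_0/L^3\rceil$ pairs. For a small constant $c_1$, heavy cells hold at least half the pairs, so there are at least $chq/(\kappa_0L^3)$ of them. Likewise, for a small constant $c_2$, at least $cq/(\kappa_0L^3)$ classes have at least $g=\lceil c_2h/L^3\rceil$ heavy cells each.

These classes contain at least $cq/L^3$ points, all with $D<2D_0$. By (F2), their rank modulo $Z_0$ is at least $cq/(D_0L^3)$, which is at least $csL^{12}$. Passing to the quotient by the centers lowers this rank by at most $h$. We can therefore choose representatives $a_1,\dots,a_n$ of these classes, independent modulo $Z_0$ and the centers, with $n\ge cq/(D_0L^3)$ and $n\ge sL^{11}$. By Step 3, $nm\ge cq\kappa_0/(D_0L^6)\ge cq/L^9$. ∎

### E. Proof of Theorem 2

Lemma 3 and Proposition 1 give (3), and also $K(\Omega,r)\ge cr\min\{r,\rho\}$. This proves (2) when $r\ge\rho$, and when $\rho$ is bounded by an absolute constant. We may now use the notation of Section IV-D.

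If $N(4R)\ge qs/L^5$, then (1) gives $N(s)\ge cqs/L^{35}\ge c\Gamma/L^{35}$, and Lemma 3 finishes the proof. Otherwise Proposition 2 applies, and we distinguish two cases.

**Case 1: $r\ge2L^9$.**

*The family of subspaces.* Take $h=r-z\ge r/2$, so that $g\ge2$. The flat $Z$ spanned by $Z_0$ and the centers has rank $r$. We work in the minor formed by the points of $Z+\langle a_1,\dots,a_n\rangle$.

For each $i$, fix $g$ centers and $m$ partners of each, as in Proposition 2. The corresponding $gm$ third points are distinct. After scaling they have the form $a_i-\zeta$, where $\zeta\in Z$ is, modulo $Z_0$, a nonzero multiple of the center used. We call this center the *center of $\zeta$*. Let $T_i$ be the set of these $gm$ vectors $\zeta$.

Each $f\in T_1\times\dots\times T_n$ defines a different signal subspace

$$V_f=\{x:\ a_i(x)=f_i(x)\text{ for all }i\}.$$

Let $f^{i,\zeta}$ denote $f$ with its $i$th coordinate replaced by $\zeta$. If $\zeta\ne f_i$, the subspace of $f^{i,\zeta}$ is adjacent to $V_f$ and meets it where $f_i-\zeta$ vanishes. Restriction identifies $Z$ with the dual of $V_f$, so non-parallel vectors $f_i-\zeta$ give distinct intersections.

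*The prior.* Let $d_1,\dots,d_r$ be a basis of the common null space of the $a_i$. Let $v_i$ be annihilated by $Z$ and satisfy $a_j(v_i)=\delta_{ij}$. The exterior product

$$\Phi(f)=\bigwedge_{k=1}^r\Big(d_k+\sum_{i=1}^nf_i(d_k)v_i\Big)\ne0$$

represents $V_f$. We measure it in the norm induced by the Euclidean norm of the signal space.

By multilinearity, $\Phi$ is a sum of terms that each depend on at most $r$ coordinates of $f$. Identify each $T_i$ with a cyclic group. The Fourier expansion of $\Phi$ then uses only characters that depend on at most $r$ coordinates, and there are at most $(1+ngm)^r$ of these. Parseval's identity and Cauchy–Schwarz give, for uniform $f$ and $\zeta$,

$$\sum_i\mathrm E\|\Phi(f^{i,\zeta})-\Phi(f)\|^2\le2r\,\mathrm E\|\Phi\|^2,\qquad\max_f\|\Phi(f)\|^2\le(1+ngm)^r\,\mathrm E\|\Phi\|^2. \tag{7}$$

Choose the prior $\mu(V_f)\propto\|\Phi(f)\|^2$, and set

$$\Delta(f,i,\zeta)=\frac{\|\Phi(f^{i,\zeta})-\Phi(f)\|}{\|\Phi(f)\|}.$$

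The angle between two adjacent subspaces equals the angle between the lines of their exterior products, so its sine is at most $\Delta$. If $\Delta\le1/2$, the neighbor also has at least a quarter of the prior mass of $V_f$.

*Many neighbors are close.* By (7) and Markov's inequality, with $\mu$-probability at least $3/4$ the average of $\Delta^2$ over $(i,\zeta)$ is at most $8r/n$. For such $f$, at least $n/2$ indices $i$ are *good*, meaning that the average over $\zeta$ is at most $16r/n$.

For a good $i$, at least three quarters of the $\zeta\in T_i$ satisfy $\Delta\le8\sqrt{r/n}\le1/2$. Since $g\ge2$, at least $gm/4$ of these have a center different from that of $f_i$. We call them the *admissible moves* at $i$.

*The intersections are distinct.* Consider the event that some set of at most $g/4$ centers contains the centers of at least $n/2$ coordinates of $f$. By Hoeffding's inequality its uniform probability is at most $2^he^{-n/8}$. By (5) and (7), its $\mu$-probability is at most $\exp(CrL-n/8)\le1/4$. Thus, with $\mu$-probability at least $1/2$, we can select more than $g/4$ good indices whose coordinates $f_i$ have distinct centers.

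For an admissible move, $f_i-\zeta$ involves exactly two centers modulo $Z_0$. For fixed $i$ these vectors are pairwise non-parallel, because they are distinct and have the same nonzero coefficient on the center of $f_i$. A direction can occur for at most two selected indices, because it involves only two centers.

We obtain at least $g^2m/32$ neighbors with distinct intersections. Lemma 2 and (5) now give

$$K(\Omega,r)\ge cg^2m\sqrt{n/r}\ge cg^2\sqrt{nm/r}\ge c\,r^{3/2}q^{1/2}L^{-21/2}.$$

**Case 2: $r<2L^9$.**

*The family of subspaces.* Take $h=1$, with center $b$, and let $n'=n-r$. For each $i\le n'$ choose $m$ partners of $b$ in $(Z_0+\langle a_i\rangle)\setminus Z_0$. Let $A$ be the set of all these partners, and let $Y$ be the span of $A$ and $b$. Its rank $k$ satisfies $n'<k\le n'+z+1$.

Adjoin $r-1$ of the unused points $a_i$, which are independent modulo $Y$. In the resulting minor the null space $U$ of $Y$ has dimension $r-1$. Each flat of rank $k-1$ in $Y$ gives a signal subspace $U\oplus\langle v\rangle$, where $v$ is a unit vector in a fixed $k$-dimensional space orthogonal to $U$. We claim that the number $M$ of these flats is at least $(m+1)^{n'}$.

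*Counting the flats.* For $a\in A$, the point $t(a,b)$ is proportional to $a-\gamma_ab$ with $\gamma_a\ne0$. In the affine space $H=\{x\in Y^*:b(x)=1\}$, these two points define the parallel hyperplanes $a(x)=0$ and $a(x)=\gamma_a$.

Let $w\in Y^*$ satisfy $b(w)=0$ and $a(w)\ne0$ for all $a\in A$. Consider the polyhedron in $H$ given by

$$a(x)\ge\max\{0,\gamma_a\}\ \text{ if }a(w)>0,\qquad a(x)\le\min\{0,\gamma_a\}\ \text{ if }a(w)<0.$$

It is nonempty, as one sees by moving far in direction $w$. It contains no affine line, because $A$ and $b$ span $Y$. So it has a vertex, and the points vanishing at that vertex span a flat of rank $k-1$. Different sign patterns of $(a(w))_{a\in A}$ give disjoint polyhedra, and hence different flats.

To count sign patterns, scale the partners in the $i$th group to the form $a_i+\zeta$, with $m$ distinct vectors $\zeta\in Z_0$. Define $w$ on $Z_0$ so that it separates the vectors $\zeta$ within each group, and set $b(w)=0$. The values $a_i(w)$ can be chosen freely, and each gives $m+1$ patterns for its group. Restricting $w$ to $Y$ proves the claim.

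*The error probability.* Choose one of the $M$ subspaces uniformly. The signal is $x_U+\tau v$, where $x_U\in U$ and $\tau\sim N(0,1)$ are independent of the choice. Put $\tau_0^2=k(M^{1/k}-1)$.

Given a value of $\tau$ with $|\tau|\le\sigma\tau_0$, the Gaussian capacity bound limits the mutual information between the choice and $y$ to

$$\frac k2\log\Big(1+\frac{\tau_0^2}k\Big)=\frac12\log M.$$

Since $M\ge16$, Fano's inequality makes the conditional error probability at least $1/4$. Therefore $K(\Omega,r)\ge c\tau_0$.

By (5) we have $n'/k\ge1-1/L$ and $m\le64q$, so $M^{1/k}-1\ge(m+1)^{1-1/L}-1\ge cm$. Using $r<2L^9$, we conclude that

$$K(\Omega,r)\ge c\sqrt{nm}\ge c\,q^{1/2}L^{-9/2}\ge c\,r^{3/2}q^{1/2}L^{-18}.$$

This completes the proof of Theorem 2. ∎

### F. The ROPP Guarantee Revisited

The ROPP constant $\alpha_r$ is the minimum of $\alpha_U$ over all facets of all $r$-dimensional signal subspaces. For a co-support of size $\ell$, the success bound stated in [1, Theorem 2] contains the factor $(2Q(\beta\sigma/\alpha_r))^{p-\ell}$. Here $Q$ is the Gaussian tail, and the bound vanishes unless $\beta>1$. It can therefore certify success with probability $1/2$ only if $\sigma\le C\alpha_r/(p-\ell)$.

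Take the block dictionary with integer $\rho$ and at least $r$ blocks, all with $n=2\rho$. A co-support that bisects $r$ blocks has $p-\ell=r\rho^2$ and shows that $\alpha_r\le\rho^{-1/2}$. The earlier bound then requires $\sigma\le C/(r\rho^{5/2})$. Theorem 1 improves this by a factor between $\rho^{3/2}$ and $\rho^2$, apart from $\sqrt{\log2p}$. By Theorem 2, only logarithmic improvements of the high-SNR guarantee remain possible.

A large ROPP constant is not needed for optimality when $r\ge\rho$. Split $\mathbb R^d$ into orthogonal planes, with one extra axis if $d$ is odd. Distribute the atoms evenly among the planes and space them at equal angles. A plane receives $2\le m\le4\rho$ atoms.

Such a plane contributes $m$ to $\sum_U\alpha_U^{-1}$ if it lies in $V$, and $1/\sin(\pi/m)\le m/2$ if it meets $V$ in one dimension. The extra axis contributes at most 1. The sum is thus at most $2r\rho$, for every $p\ge d$.

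By Lemma 1, thresholding with this dictionary succeeds with probability at least $1/2$ whenever $\sigma\le c/(r\rho\sqrt{\log2p})$. For $r\ge\rho$ and $\sigma\le1$, inequality (3) shows that no dictionary and no algorithm can do so on every co-support unless $\sigma\le C/(r\rho)$. Yet the ROPP constant of the planar dictionary has order $1/\rho$, while that of the block dictionary is at least $(2\rho)^{-1/2}$.

## V. Relation to Existing Results

The closest work is [1], from which we take the model, the algorithm and the deterministic success condition in Lemma 1. It gives a sufficient condition for one algorithm on a given dictionary. We do not use its product inequality for the minimum of correlated Gaussian magnitudes; a union bound over facets is enough here.

Recovery conditions for other analysis pursuits appear in [2], [3] and [5]. Giryes, Plan and Vershynin [4] proved lower bounds for all estimators. Their bounds concern the reconstruction error from compressed measurements, for finite-difference and Gaussian dictionaries. Gao and Stoev [6] studied the limits of exact support recovery, and the optimality of thresholding, for signals that are sparse in the standard basis. We know of no earlier lower bound for co-support recovery that captures the cost of redundancy for every dictionary.

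Section IV-C builds on methods from combinatorics. Passing to a minimal dense minor goes back to Mader's work on graphs [14] and is standard in matroid density theory; see, for example, [15]. Proposition 1 is an analogue for vectors of his small dense minors. Dvir, Saraf and Wigderson [12] used radial isotropy to turn local dependencies into correlations and clusters. Kroeker and Lund [7] combined this normalization with the contraction of dense flats, improving a bound of Dadush et al. [8]. Lemma 4 is an iterated form of that device. Lemma 5 is a graph version of the bound of Alon and Pinchasi on distinct directions [13].

The contraction bound (1) of [7], together with Lemma 3, gives only $K(\Omega,r)\ge cr^2\rho/d$. This decays with the dimension at fixed redundancy, whereas Theorem 2 does not.

The first inequality in (7) is the usual influence bound for functions of low degree in the Hoeffding–Efron–Stein decomposition [16]. Controlling the relative change of a polynomial is familiar from work on polynomial threshold functions, such as [17]. We apply these ideas to the exterior product of a signal subspace, which makes the estimate independent of the conditioning of $\Omega$.

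## VI. Conclusions

For $d\le p\le d(d+1)/2$, the best high-SNR failure slope for exact recovery of the worst co-support is $r\sqrt{\rho\min\{r,\rho\}}$, up to logarithms. Thresholding with a block difference dictionary attains it. No other pattern of linear dependencies and no other pursuit gains more than logarithmic factors. Three questions remain open here:

1. For $r<\rho$, our nearly matching lower bound concerns the limit $\sigma\to0$. Does it also hold at noise levels where the failure probability is constant?
2. Can the factor $\log^{35}(2\rho)$ be removed, and what is the optimal order for $r<\rho$ when $p$ is much larger than $d^2$?
3. What is the corresponding limit when only part of the co-support must be recovered?
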